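# Termination and Jamming of Proximal Conjugate Gradient Subproblem Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract** Baraldi and Kouri proposed a truncated proximal conjugate gradient method for trust-region subproblems whose objective is a quadratic plus a convex function $\phi$. We ask whether this method, run without an iteration limit, must reach its tolerance or the trust-region boundary. The answer depends on the conjugacy parameter. For the proposed Dai–Yuan parameter with exact line search and $\phi(x)=\sum_{i=1}^n\varphi([x]_i)$, $n\ge2$, we show that termination holds for all data if and only if $\varphi$ is affine on $\mathbb R$ or on no half-line. For the $\ell^1$ norm and for nonnegativity constraints, the iterates converge to a nonstationary point on an open set of strongly convex problems. On a degenerate two-variable $\ell^1$ problem, the outer method converges only linearly, however many inner iterations are allowed. In contrast, under mild line search conditions and for arbitrary Hessians, the nonnegative Polak–Ribière parameter guarantees termination. So does any nonnegative parameter capped by the Fletcher–Reeves value, if the space is finite dimensional or $\phi$ is even.

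**Keywords** Nonsmooth Optimization · Trust Regions · Nonlinear Conjugate Gradients · Proximal Newton's Method

**Mathematics Subject Classification (2020)** 49M37 · 65K05 · 90C25 · 90C30

## 1 Introduction

The trust-region method of [3] minimizes $f+\phi$ over a Hilbert space $X$, where $f$ is smooth and $\phi$ is convex. Each of its iterations approximately solves a subproblem

$$\min_{x\in X}\ \{m(x):=q(x)+\phi(x)\}\qquad\text{subject to}\qquad\|x-x_0\|\le\Delta,\tag{1}$$

where $q$ is a quadratic model of $f$ at $x_0$. Such subproblems are often treated with proximal gradient iterations [2,3,6]. Baraldi and Kouri [4, Alg. 4] also extended the truncated conjugate gradient (CG) method of Steihaug [15] and Toint [16] to (1). Their solver replaces the negative gradient with a spectral proximal gradient step, uses the Dai–Yuan (DY) parameter [5], and restarts when a descent test fails. They mention the Fletcher–Reeves (FR) [7] and Polak–Ribière (PR) [12] parameters as alternatives.

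The local convergence theory in [4] needs trial iterates that either meet a stationarity tolerance or lie on the trust-region boundary. Proposition 5 of [4] asserts this property for the CG solver and deduces superlinear convergence, but its proof checks only the decrease conditions. A fixed iteration limit can clearly prevent the property from holding. We therefore ask: *if the limit is removed, does the solver terminate?*

Smooth theory suggests that it does, and that DY is a safe choice. The DY method converges under the standard Wolfe conditions [5], and with exact line search it coincides with FR. The FR method converges with exact [18] and strong Wolfe [1] searches, as do methods whose parameter is bounded by the FR value [8,17]. Powell [13] observed that FR can take many tiny steps, but on smooth strongly convex problems this only delays convergence. For composite problems, Hamana and Narushima [9] analyze a different proximal CG method, built on a three-term Hestenes–Stiefel direction. The closest negative result that we know is due to Lucambio Pérez and Prudente [11], who show that DY with Wolfe steps can fail in vector optimization. None of these results decides the question, because the line search for (1) does not make the new proximal gradient step orthogonal to the old direction.

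We establish three main results.

1. Under mild line search conditions, the solver terminates with the nonnegative PR parameter. It also terminates with any parameter between zero and FR, provided that $\dim X<\infty$ or $\phi$ is even (Theorem 1). The Hessian may be indefinite.
2. For DY with exact line search, we determine exactly which regularizers $\sum_i\varphi([x]_i)$ guarantee termination (Theorem 2). For all others, the solver can *jam*, i.e., converge to a nonstationary interior point, on a problem with a diagonal positive definite Hessian. These include the $\ell^1$ norm, nonnegativity constraints, and the Huber and hinge functions.
3. Jamming can recur at every outer iteration. The superlinear convergence asserted in [4, Prop. 5] then fails for every choice of inner iteration limits (Theorem 3).

Section 2 fixes notation and Section 3 states the solver. Section 4 contains the positive results and Section 5 the negative ones.

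## 2 Notation and Problem Assumptions

Throughout, $X$ is a real Hilbert space. We write $\phi^*$, $\partial\phi$ and $\operatorname{dom}\phi$ for the conjugate, subdifferential and effective domain of $\phi$, and

$$\operatorname{Prox}_{\lambda\phi}(x):=\operatorname*{arg\,min}_{y\in X}\{\phi(y)+\tfrac1{2\lambda}\|y-x\|^2\}.$$

The $i$-th component of $x\in\mathbb R^n$ is $[x]_i$. We use standard facts of convex analysis [14] without comment.

**Assumption 1 (Problem Data)** *The function $\phi:X\to(-\infty,+\infty]$ is proper, closed and convex, $x_0\in\operatorname{dom}\phi$, $0<\Delta<\infty$, and*

$$q(x)=\tfrac12\langle B(x-x_0),x-x_0\rangle+\langle g,x-x_0\rangle,$$

*where $g\in X$ and $B$ is bounded and self-adjoint.*

We fix safeguards $0<t_{\min}\le t_{\max}<\infty$ and define the proximal gradient step

$$P(x,\lambda):=\tfrac1\lambda\big(\operatorname{Prox}_{\lambda\phi}(x-\lambda\nabla q(x))-x\big).$$

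It vanishes exactly at the stationary points of $m$. The following properties are standard.

**Proposition 1 (Properties of $P$)** *Let $p=P(x,\lambda)$ and $z=x+\lambda p$.*

a: *We have $-\nabla q(x)-p\in\partial\phi(z)$ and $\lambda\langle\nabla q(x),p\rangle+\phi(z)-\phi(x)\le-\lambda\|p\|^2$.*

b: *The map $P(\cdot,\lambda)$ is Lipschitz continuous with modulus $2/\lambda+\|B\|$. Moreover, $P$ is bounded and Lipschitz continuous on $U\times[t_{\min},t_{\max}]$ for every bounded set $U$.*

c: *If $B\succeq c_BI$ with $c_B>0$ and $\hat x$ minimizes $m$ over $X$, then $\|x-\hat x\|\le(\lambda+(1+\lambda\|B\|)/c_B)\|p\|$.*

*Proof* Part a is the optimality condition for the proximity operator, followed by the subgradient inequality. The first claim in part b follows from nonexpansivity. For $\lambda'>0$, part a gives $z=\operatorname{Prox}_{\lambda'\phi}(x-\lambda'\nabla q(x)+(\lambda-\lambda')p)$. Hence $\lambda'\|P(x,\lambda')-p\|\le2|\lambda-\lambda'|\,\|p\|$, which yields the second claim. Part c follows from $(\lambda B-I)p\in\partial m(z)$ and the strong monotonicity of $\partial m$. □

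## 3 Subproblem Solver

Given an iterate $x_\ell$ and a direction $s_\ell$, set $d_\ell:=\nabla q(x_\ell)$, $\kappa_\ell:=\langle Bs_\ell,s_\ell\rangle$ and

$$\psi_\ell(a):=a\langle d_\ell,s_\ell\rangle+\phi(x_\ell+as_\ell)-\phi(x_\ell),\qquad Q_\ell(a):=\tfrac12\kappa_\ell a^2+\psi_\ell(a).$$

Then $\psi_\ell$ is convex and $Q_\ell(a)=m(x_\ell+as_\ell)-m(x_\ell)$. Algorithm 1 is [4, Alg. 4] with a general conjugacy parameter and no iteration limit. We exclude the extreme value $\eta=1$.

---

**Algorithm 1** Truncated Proximal CG

**Require:** A tolerance $\tau>0$, $\lambda_0\in[t_{\min},t_{\max}]$ and $\eta\in(0,1)$

1. Set $\ell\leftarrow0$, $\beta_0\leftarrow0$ and $s_0\leftarrow p_0\leftarrow P(x_0,\lambda_0)$.
2. If $\|p_\ell\|\le\tau$ or $\|x_\ell-x_0\|=\Delta$, return $x_\ell$.
3. Compute a step length $\alpha_\ell$ and set $x_{\ell+1}\leftarrow x_\ell+\alpha_\ell s_\ell$.
4. If $\kappa_\ell>0$, let $\lambda_{\ell+1}$ be the projection of $\|s_\ell\|^2/\kappa_\ell$ onto $[t_{\min},t_{\max}]$. Otherwise, let it be any point of this interval.
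5. Set $p_{\ell+1}\leftarrow P(x_{\ell+1},\lambda_{\ell+1})$, choose $\beta_{\ell+1}\ge0$ and set $s_{\ell+1}\leftarrow p_{\ell+1}+\beta_{\ell+1}s_\ell$.
6. If $\psi_{\ell+1}(1)>-(1-\eta)\|p_{\ell+1}\|^2$, restart: $\beta_{\ell+1}\leftarrow0$ and $s_{\ell+1}\leftarrow p_{\ell+1}$.
7. Set $\ell\leftarrow\ell+1$ and go to line 2.

---

The parameters of interest are

$$\beta^{\rm DY}_{\ell+1}=\frac{\|p_{\ell+1}\|^2}{\langle p_\ell-p_{\ell+1},s_\ell\rangle},\qquad\beta^{\rm FR}_{\ell+1}=\frac{\|p_{\ell+1}\|^2}{\|p_\ell\|^2},\qquad\beta^{\rm PR}_{\ell+1}=\frac{\max\{0,\langle p_{\ell+1},p_{\ell+1}-p_\ell\rangle\}}{\|p_\ell\|^2},$$

with $\beta^{\rm DY}_{\ell+1}=0$ if its denominator is not positive.

We next recall the initial guess for the line search in [4]. Let $\theta_\ell=\lambda_\ell$ if $\beta_\ell=0$ and $\theta_\ell=1$ otherwise. Proposition 1a and line 6 give

$$\psi_\ell(\theta_\ell)\le-(1-\eta)\theta_\ell\|p_\ell\|^2.\tag{2}$$

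Let $\bar\alpha_\ell>0$ be the step length at which $x_\ell+as_\ell$ reaches the trust-region boundary, and set

$$\gamma_\ell:=\min\{\bar\alpha_\ell,\theta_\ell\},\qquad\chi_\ell:=-\psi_\ell(\gamma_\ell)/\gamma_\ell\ge-\psi_\ell(\theta_\ell)/\theta_\ell.$$

The initial guess $\alpha_\ell^0$ minimizes the upper bound $\frac12\kappa_\ell a^2-\chi_\ell a$ of $Q_\ell$ over $[0,\gamma_\ell]$. Consequently,

$$Q_\ell(\alpha^0_\ell)\le\tfrac12\psi_\ell(\alpha_\ell^0)\le-\tfrac12\chi_\ell\alpha^0_\ell,\qquad\text{and}\qquad\kappa_\ell\alpha^0_\ell=\chi_\ell\ \text{ if }\ \alpha_\ell^0<\gamma_\ell.\tag{3}$$

**Assumption 2 (Line Search)** *There are constants $\mu\in(0,\frac12)$ and $\varsigma\in(0,1]$ such that each $\alpha_\ell\in(0,\bar\alpha_\ell]$ satisfies the following conditions.*

1. *$Q_\ell(\alpha_\ell)\le\min\{Q_\ell(\alpha^0_\ell),\,\mu\psi_\ell(\alpha_\ell)\}$.*
2. *Either $\alpha_\ell\ge\varsigma\alpha_\ell^0$, or $\alpha_\ell$ minimizes $Q_\ell$ over $[0,\bar\alpha_\ell]$.*

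The first condition is imposed in [4]. We add the second to exclude needlessly short steps. The choice $\alpha_\ell=\alpha^0_\ell$ satisfies both by (3). So does the *exact* line search, which minimizes $Q_\ell$ over $[0,\bar\alpha_\ell]$. This follows from [4, Lem. 2] if $\kappa_\ell>0$, and from $Q_\ell(\alpha_\ell)\le\min\{0,\psi_\ell(\alpha_\ell)\}$ otherwise.

These conditions imply a curvature condition of Wolfe type.

**Lemma 1** *If Assumptions 1 and 2 hold and $\alpha_\ell<\gamma_\ell$, then*

$$\frac{\psi_\ell(a)-\psi_\ell(\alpha_\ell)}{a-\alpha_\ell}\ge-\frac{\alpha_\ell\max\{\kappa_\ell,0\}}{\varsigma}\qquad\forall\,a\ge\gamma_\ell.\tag{4}$$

*Proof* We drop the index. By convexity, it suffices to bound from below the right derivative of $\psi$ at $\alpha$, or its slope over some interval $[\alpha,a']$ with $a'\le\gamma$. If $\alpha$ minimizes $Q$, the right derivative is at least $-\kappa\alpha$. If $\varsigma\alpha^0\le\alpha<\alpha^0$, then $Q(\alpha)\le Q(\alpha^0)$ shows that the slope over $[\alpha,\alpha^0]$ is at least $-\kappa(\alpha+\alpha^0)/2$. If $\alpha\ge\alpha^0$, then $\alpha^0<\gamma$, and the slope over $[\alpha,\gamma]$ is at least $-\chi=-\kappa\alpha^0$. Each of these bounds implies (4). □

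## 4 Convergence Analysis

We first show that a run can be infinite only if its directions blow up while passing the restart test.

**Lemma 2** *Let Assumptions 1 and 2 hold and suppose that Algorithm 1 does not terminate. Then $\{x_\ell\}$, $\{d_\ell\}$, $\{p_\ell\}$ and $\{\phi(x_\ell)\}$ are bounded, $\|s_\ell\|\to\infty$, and*

$$\sum_\ell\big(\alpha_\ell+|\psi_\ell(\alpha_\ell)|+\alpha_\ell^2|\kappa_\ell|\big)<\infty.\tag{5}$$

*Moreover, there is $c_0>0$ such that, for all large $\ell$,*

$$\beta_\ell>0,\qquad\psi_\ell(1)\le0,\qquad\alpha_\ell<\gamma_\ell,\qquad\alpha_\ell\kappa_\ell\ge c_0.\tag{6}$$

*Proof* The iterates stay in the trust region, on which $\phi$ is bounded below. Hence the decreases $D_\ell:=-Q_\ell(\alpha_\ell)>0$ are summable, and the four sequences are bounded.

Let $\delta:=(1-\eta)\tau^2$. By (2) and (3), $D_\ell\ge\delta\alpha_\ell^0/2$, so $\alpha^0_\ell\to0$. Note that $\theta_\ell\ge\min\{1,t_{\min}\}$, and that $\alpha_\ell<\bar\alpha_\ell$ because the run is infinite. If $\ell$ is large and $\alpha_\ell>\alpha^0_\ell$, it follows that $\alpha_\ell^0<\gamma_\ell$, and (3) gives $\kappa_\ell\ge\delta/\alpha^0_\ell$. In that case,

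$$\frac{\delta\alpha_\ell^2}{2\alpha_\ell^0}\le\tfrac12\kappa_\ell\alpha_\ell^2\le-\psi_\ell(\alpha_\ell)\le\frac{D_\ell}{\mu}.$$

Therefore $\alpha_\ell\to0$, and $\alpha_\ell<\gamma_\ell$ for large $\ell$. For such $\ell$, convexity and (2) give $\delta\alpha_\ell\le-\psi_\ell(\alpha_\ell)\le D_\ell/\mu$. Together with $\frac12\alpha_\ell^2\kappa_\ell=-D_\ell-\psi_\ell(\alpha_\ell)$, this proves (5).

For $a=\theta_\ell$, the left-hand side of (4) is eventually at most $-\delta/2$, by (2) and (5). Hence $\alpha_\ell\kappa_\ell\ge c_0:=\varsigma\delta/2$ and $\|B\|\|s_\ell\|^2\ge c_0/\alpha_\ell\to\infty$. Since $\{p_\ell\}$ is bounded, eventually $\beta_\ell>0$, and then (2) gives $\psi_\ell(1)\le0$. □

We now give four conditions that rule out this behavior. The recursion for $s_\ell/\|p_\ell\|^2$ in case 1 is classical [18]. The new step is to control $\langle p_{\ell+1},s_\ell\rangle$, on which the line search gives no direct bound, by applying the Fenchel–Young inequality to the restart test. Case 2 adapts the argument of Gilbert and Nocedal [8] that slowly turning directions force short steps.

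**Theorem 1** *Let Assumptions 1 and 2 hold. Algorithm 1 terminates after finitely many iterations in each of the following cases.*

1. *$\beta_\ell\le\beta^{\rm FR}_\ell$ for all $\ell\ge1$, and either $\dim X<\infty$ or $\phi$ is even.*
2. *$\beta_\ell\le\beta_\ell^{\rm PR}$ for all $\ell\ge1$.*
3. *$\phi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.*
4. *$\dim X<\infty$, and $\phi$ is continuous on $\operatorname{dom}\phi$ and affine on no half-line contained in $\operatorname{dom}\phi$.*

*Proof* Suppose that the run is infinite, and consider only indices for which (6) holds. Write $\hat s_\ell:=s_\ell/\|s_\ell\|$.

**Case 1:** The vectors $v_\ell:=-d_\ell-p_\ell$ are bounded, and they are subgradients of $\phi$ at the bounded points $z_\ell:=x_\ell+\lambda_\ell p_\ell$. Hence $\phi^*(v_\ell)=\langle v_\ell,z_\ell\rangle-\phi(z_\ell)$ is bounded above. There are $\bar v\in\operatorname{dom}\phi^*$ and $\epsilon>0$ such that $\phi^*$ is also bounded above at the reflected points

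$$v'_\ell:=\bar v-\epsilon(v_\ell-\bar v).$$

Indeed, if $\phi$ is even, take $\bar v=0$ and $\epsilon=1$. If $\dim X<\infty$, take $\bar v$ in the relative interior of $\operatorname{dom}\phi^*$ and $\epsilon$ small.

The Fenchel–Young inequality at $x_\ell+s_\ell$ and $\psi_\ell(1)\le0$ give

$$\langle d_\ell+v,s_\ell\rangle\le\phi(x_\ell)+\phi^*(v)-\langle v,x_\ell\rangle\le C\qquad\text{for }v\in\{\bar v,v'_{\ell+1}\},\tag{7}$$

where $C\ge0$ is independent of $\ell$. In particular, $A_\ell:=C-\langle d_\ell+\bar v,s_\ell\rangle\ge0$. With $\tilde q:=q+\langle\bar v,\cdot\rangle$, we have

$$\alpha_\ell A_\ell=C\alpha_\ell+\tilde q(x_\ell)-\tilde q(x_{\ell+1})+\tfrac12\alpha_\ell^2\kappa_\ell,$$

so $\sum_\ell\alpha_\ell A_\ell<\infty$ by (5). For $v=v'_{\ell+1}$, inequality (7) reads

$$(1+\epsilon)(C-A_\ell)+\epsilon\alpha_\ell\kappa_\ell+\epsilon\langle p_{\ell+1},s_\ell\rangle\le C.$$

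Thus $\langle p_{\ell+1},s_\ell\rangle\le(1+1/\epsilon)A_\ell$.

Let $\tilde s_\ell:=s_\ell/\|p_\ell\|^2$. Then $\tilde s_{\ell+1}=p_{\ell+1}/\|p_{\ell+1}\|^2+(\beta_{\ell+1}/\beta_{\ell+1}^{\rm FR})\tilde s_\ell$, and so

$$\|\tilde s_{\ell+1}\|^2\le\|\tilde s_\ell\|^2+2\tau^{-4}(1+1/\epsilon)A_\ell+\tau^{-2}.$$

By (6) and the boundedness of $\{p_\ell\}$, the numbers $\alpha_\ell\|\tilde s_\ell\|^2$ are bounded away from zero. Hence, for some constant $C'$,

$$\|\tilde s_{\ell+1}\|^2\le\|\tilde s_\ell\|^2\big(1+C'\alpha_\ell(1+A_\ell)\big).$$

The product of these factors converges, which contradicts $\|s_\ell\|\to\infty$.

**Case 2:** Since $s_{\ell+1}-p_{\ell+1}$ is a positive multiple of $s_\ell$,

$$\|\hat s_{\ell+1}-\hat s_\ell\|\le2\|p_{\ell+1}\|/\|s_{\ell+1}\|,\tag{8}$$

and the right-hand side tends to zero. The number $1/\lambda_{\ell+1}$ is the projection of $\langle B\hat s_\ell,\hat s_\ell\rangle$ onto $[1/t_{\max},1/t_{\min}]$, so $\lambda_{\ell+1}-\lambda_\ell\to0$. Proposition 1b now provides $C$ such that

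$$\|s_{\ell+1}\|/\|s_\ell\|\le\beta_{\ell+1}+o(1)\le C\|x_{\ell+1}-x_\ell\|+o(1).$$

Fix an integer $J>2C\Delta$. By (8),

$$\sum_{j=\ell}^{\ell+J-1}\|x_{j+1}-x_j\|=\langle x_{\ell+J}-x_\ell,\hat s_\ell\rangle+o(1)\le2\Delta+o(1).$$

The arithmetic-geometric mean inequality gives $\|s_{\ell+J}\|/\|s_\ell\|\le(2C\Delta/J+o(1))^J<1$ for large $\ell$, which contradicts $\|s_\ell\|\to\infty$.

**Case 3:** By (6), $\phi(x_\ell+s_\ell)\le\phi(x_\ell)+\|d_\ell\|\|s_\ell\|$. This is impossible as $\|s_\ell\|\to\infty$.

**Case 4:** Fix $T\ge2\Delta$. For large $\ell$, we have $T/\|s_\ell\|\in[\gamma_\ell,1]$. Convexity, (4) and (6) give

$$0\ge\psi_\ell(T/\|s_\ell\|)\ge\psi_\ell(\alpha_\ell)-\varsigma^{-1}T\|B\|^{1/2}(\alpha_\ell^2\kappa_\ell)^{1/2},$$

and the right-hand side tends to zero by (5). Choose a subsequence, independent of $T$, along which $x_\ell\to x$ and $\hat s_\ell\to\hat s$. Closedness of $\phi$ places $x$ and $x+T\hat s$ in $\operatorname{dom}\phi$. Continuity then yields $\phi(x+T\hat s)=\phi(x)-T\langle\nabla q(x),\hat s\rangle$ for all $T\ge2\Delta$. Hence $\phi$ is affine on a half-line, a contradiction. □

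Cases 3 and 4 allow any $\beta_\ell\ge0$, and case 3 covers bounded domains and strongly convex $\phi$. Case 1 covers the capped parameter $\min\{\beta^{\rm DY}_\ell,\beta_\ell^{\rm FR}\}$. The cap needs no new tuning constant and no additional Hessian or proximity operator evaluation.

Termination is enough to recover fast local convergence. By the *outer method* we mean [4, Alg. 1] with exact function values, gradients and Hessians. At the iterate $x^k$, it applies the solver to (1) with $x_0=x^k$, $g=\nabla f(x^k)$, $B=\nabla^2f(x^k)$ and $\Delta=\Delta_k$. We use only one of its properties: if the ratio of actual to predicted reduction is sufficiently close to one, then the trial iterate is accepted and $\Delta_{k+1}\ge\Delta_k$. The proof below follows the usual pattern for inexact proximal Newton methods, cf. [10].

**Corollary 1** *Let the outer method use Algorithm 1 under the hypotheses of Theorem 1, with tolerances $0<\tau\le\tau_k\|p_0\|$, where $\tau_k\to0$. Suppose that its iterates are nonstationary and converge to a stationary point $\bar x$, with $\phi(x^k)\to\phi(\bar x)$. If $f$ is twice continuously differentiable near $\bar x$ and $\nabla^2f(\bar x)$ is strongly monotone, then the convergence is q-superlinear.*

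*Proof* For large $k$, the model Hessians are bounded and satisfy $B\succeq c_BI$ for a fixed $c_B>0$. Let $\hat x^k$ minimize the $k$-th model over $X$, let $G_k:=m(x^k)-m(\hat x^k)$, and let $x^+$ be the trial iterate. Strong monotonicity gives

$$c_B\|\hat x^k-\bar x\|\le\|\nabla f(\bar x)-\nabla q(\bar x)\|=o(\|x^k-\bar x\|).\tag{9}$$

Since $\phi$ is closed and $\phi(x^k)\to\phi(\bar x)$, we have $G_k\to0$. Strong convexity and $m(x^+)\le m(x^k)$ give $\|x^+-x^k\|^2\le8G_k/c_B$.

Let $t:=\min\{1,c_Bt_{\min}\}$. Using $x^k+t(\hat x^k-x^k)$ as a competitor in the minimization that defines $P(x^k,\lambda_0)$, we obtain $\psi_0(\lambda_0)\le-tG_k$. Hence $\chi_0\ge\max\{\|p_0\|^2,tG_k/t_{\max}\}$ and $\alpha_0^0\ge\min\{\Delta_k/\|p_0\|,c\}$ for a constant $c>0$. By (3), the predicted reduction is at least $ctG_k/(2t_{\max})$ if $\Delta_k\ge c\|p_0\|$, and at least $\Delta_k^2/(2c)$ otherwise. In both cases it is at least a fixed multiple of $\|x^+-x^k\|^2$.

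The actual and predicted reductions differ by $o(\|x^+-x^k\|^2)$, so their ratio tends to one. Thus all steps are eventually accepted, and $\Delta_k$ is bounded away from zero. The solver then cannot stop on the boundary, so by Theorem 1 it meets its tolerance. Parts b and c of Proposition 1 give $\|x^{k+1}-\hat x^k\|=O(\tau_k\|x^k-\hat x^k\|)$, and (9) completes the proof. □

## 5 Jamming of the Dai–Yuan Solver

In this section, the *DY solver* is Algorithm 1 with $\beta^{\rm DY}$ in line 5 and exact line search, and

$$\phi(x)=\sum_{i=1}^n\varphi([x]_i)\tag{10}$$

for a proper, closed and convex function $\varphi$ on $\mathbb R$.

The solver commutes with translations and with $x\mapsto-x$. Its iterates do not change when an affine function is moved between $\phi$ and $q$. If $\varphi$ is affine on a half-line but not on $\mathbb R$, we may therefore assume that

$$\varphi=0\ \text{ on }[0,\infty),\qquad0<\varphi\le+\infty\ \text{ on }(-\infty,0).\tag{11}$$

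For example, the absolute value becomes $\varphi(t)=2\max\{-t,0\}$.

In the runs constructed below, all iterates and search rays lie in the nonnegative orthant, where $\phi$ vanishes. The proximity operator nevertheless clips the stiff component of $p_\ell$. The DY denominator then misses most of the curvature along $s_\ell$, so the directions grow geometrically and the steps shrink geometrically.

### 5.1 A Two-Dimensional Recursion

Let $n=2$ and let $\varphi$ satisfy (11). Fix

$$0<\varepsilon\le10^{-3},\qquad\nu:=\varepsilon/40,\qquad\sigma:=\sqrt\nu,\qquad\omega\in\{0,1\}.$$

For scale factors $L,R>0$, let $x_0=0$ and

$$q(x)=\frac1{2L}\langle Ax,x\rangle-R\langle b,x\rangle,\qquad A:=\begin{pmatrix}1&\omega\sigma\\\omega\sigma&(\varepsilon\nu)^{-1}\end{pmatrix},\qquad b:=\begin{pmatrix}1\\\sigma\end{pmatrix}.\tag{12}$$

We look for a run of the form

$$x_\ell=RL(\xi_\ell,\sigma\varepsilon y_\ell),\qquad p_\ell=R(r_\ell,-\sigma u_\ell),\qquad s_\ell=RN_\ell(1,\sigma\zeta_\ell).\tag{13}$$

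Here $\nabla q(x_\ell)=R(-r_\ell,w_\ell/\sigma)$, where

$$r_\ell:=1-\xi_\ell-\omega\nu\varepsilon y_\ell,\qquad w_\ell:=y_\ell-\nu(1-\omega\xi_\ell).$$

Let $K(\zeta):=\zeta^2+\varepsilon(1+2\omega\nu\zeta)$, and let $\Pi_I$ denote the projection onto an interval $I$. Starting from $\xi_0=y_0=0$, $N_0=\zeta_0=1$ and $u_0=-1$, define

$$a_\ell=\frac{r_\ell^2+w_\ell u_\ell}{K(\zeta_\ell)},\quad\xi_{\ell+1}=\xi_\ell+\frac{\varepsilon a_\ell}{N_\ell},\quad y_{\ell+1}=y_\ell+\frac{\zeta_\ell a_\ell}{N_\ell},\quad\Lambda_{\ell+1}=\frac{K(\zeta_\ell)}{1+\nu\zeta_\ell^2},\tag{14a}$$

$$u_{\ell+1}=\Pi_{[0,2]}\big(\Lambda_{\ell+1}(y_{\ell+1}+Z_{\ell+1})\big),\qquad e_\ell=\Pi_{[-\frac12,\frac12]}\Big(\omega\nu\zeta_\ell a_\ell+\frac{\zeta_\ell N_\ell(u_{\ell+1}-u_\ell)}{40}\Big),\tag{14b}$$

$$\beta_{\ell+1}=\frac{r_{\ell+1}^2+\nu u_{\ell+1}^2}{\varepsilon(a_\ell+e_\ell)},\quad N_{\ell+1}=r_{\ell+1}+\beta_{\ell+1}N_\ell,\quad\zeta_{\ell+1}=\zeta_\ell-\frac{u_{\ell+1}+\zeta_\ell r_{\ell+1}}{N_{\ell+1}}.\tag{14c}$$

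The function $\varphi$ enters only through $Z_\ell$, which is defined for $\ell\ge1$ by

$$\lambda_\ell=\frac{L\varepsilon}{\Lambda_\ell},\quad\pi_\ell=\frac R\sigma(w_\ell-\nu\Lambda_\ell y_\ell),\quad z_\ell=\operatorname{Prox}_{\lambda_\ell\varphi}(-\lambda_\ell\pi_\ell),\quad Z_\ell=-\frac{z_\ell}{RL\sigma\varepsilon}.\tag{15}$$

The projections in (14b) are not part of the solver. They give bounds that are independent of $\varphi$, $L$ and $R$, and we will later choose the data so that they are inactive.

**Lemma 3** *The recursion (14) is well defined. For $\ell\ge0$, we have $r_{\ell+1}=\zeta_\ell w_{\ell+1}$ and*

$$0\le\xi_\ell\le4.1\varepsilon,\quad r_\ell\in[0.99,1],\quad\zeta_\ell\in[0.98,1],\quad a_\ell\in[0.9,4],\quad N_{\ell+1}\ge\frac{N_\ell}{5\varepsilon}.\tag{16}$$

*For $\ell\ge1$, we have $w_\ell,y_\ell\in[0.99,1.03]$, $\Lambda_\ell\in[0.96,1.01]$, $\sigma\pi_\ell/R\in[0.98,1.03]$ and*

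$$|y_{\ell+1}-y_\ell|\le\frac4{N_\ell},\qquad|w_{\ell+1}-w_\ell|\le\frac5{N_\ell},\qquad|\Lambda_{\ell+1}-\Lambda_\ell|\le\frac7{N_\ell}.\tag{17}$$

*Proof* The identity

$$N_\ell(r_\ell-\zeta_\ell w_\ell)=r_\ell^2+w_\ell u_\ell\tag{18}$$

holds for $\ell=0$, where both sides equal $1+\nu$. If it holds at $\ell$, then (14a) gives

$$r_{\ell+1}-\zeta_\ell w_{\ell+1}=r_\ell-\zeta_\ell w_\ell-a_\ell K(\zeta_\ell)/N_\ell=0,$$

and (14c) gives (18) at $\ell+1$.

We prove (16) by induction. Suppose that its bounds hold for $r_j,\zeta_j$ with $j\le\ell$ and for $a_j,N_{j+1}$ with $j<\ell$. If $\ell\ge1$, then $w_\ell=r_\ell/\zeta_{\ell-1}\in[0.99,1.021]$ and $u_\ell\in[0,2]$. Thus $r_\ell^2+w_\ell u_\ell\in[0.98,3.05]$, which also holds for $\ell=0$. Since $K(\zeta_\ell)\in[0.96,1.002]$, we obtain $a_\ell\in[0.9,4]$.

Because $\sum_{j\le\ell}1/N_j\le1.01$, it follows that $0\le\xi_{\ell+1}\le4.04\varepsilon$ and $0\le1-r_{\ell+1}\le(1+\nu)\xi_{\ell+1}\le0.01$. Next, $a_\ell+e_\ell\in[0.4,4.5]$, so $\beta_{\ell+1}\ge0.98/(4.5\varepsilon)\ge1/(5\varepsilon)$. Finally, $0\le\zeta_j-\zeta_{j+1}\le3/N_{j+1}$ for $j\le\ell$, and hence $1-\zeta_{\ell+1}\le3\cdot1.01\cdot5\varepsilon\le0.02$. This completes the induction.

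The remaining bounds follow directly from the definitions. For the last one, use $|\zeta_\ell-\zeta_{\ell-1}|\le3/N_\ell$ and the fact that $K(\zeta)/(1+\nu\zeta^2)$ has Lipschitz modulus at most $2.01$ on $[0.98,1]$. □

**Lemma 4** *Suppose that*

$$Z_\ell\le\tfrac12\qquad\text{and}\qquad|Z_{\ell+1}-Z_\ell|\le1/N_\ell\qquad\forall\,\ell\ge1.\tag{19}$$

*Let $\Delta\ge2RL$, $\tau\le R/2$, $t_{\min}\le L\varepsilon/2$ and $t_{\max}\ge2L\varepsilon$. Then, for every $\lambda_0$ and $\eta$, the DY solver applied to (12) generates (13), never restarts and never terminates. Its iterates converge to a nonstationary point.*

*Proof* Since $\pi_\ell>0$, we have $z_\ell\le0$ and $Z_\ell\ge0$. Thus $\Lambda_\ell(y_\ell+Z_\ell)\in[0,2]$, and the first projection in (14b) is inactive. By (17) and (19),

$$N_\ell|u_{\ell+1}-u_\ell|\le1.01\cdot5+1.53\cdot7\le16$$

for $\ell\ge1$, and $N_0|u_1-u_0|\le3$. As $4\nu+16/40\le1/2$, the second projection is inactive as well.

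We now follow the solver by induction. At the origin, $p_0=Rb$ for every $\lambda_0$. Suppose that (13) holds at index $\ell$. Then $\phi$ vanishes on the search ray and $\kappa_\ell=R^2N_\ell^2K(\zeta_\ell)/(L\varepsilon)$. By (18), the minimizer along the ray is $\alpha_\ell=L\varepsilon a_\ell/N_\ell^2$. This gives the point $x_{\ell+1}$ in (14a), which lies inside the trust region by (16). Line 4 gives $\lambda_{\ell+1}=L\varepsilon/\Lambda_{\ell+1}$.

The first component of $x_{\ell+1}-\lambda_{\ell+1}\nabla q(x_{\ell+1})$ is positive, so the proximity operator leaves it unchanged. The second component is $-\lambda_{\ell+1}\pi_{\ell+1}$. Hence $p_{\ell+1}$ is given by (13) and (14b). A direct calculation gives

$$\langle p_\ell-p_{\ell+1},s_\ell\rangle=R^2\varepsilon(a_\ell+e_\ell)\in[0.4,4.5]\,R^2\varepsilon,\tag{20}$$

so line 5 is (14c). There is no restart, because (18) and $w_{\ell+1}\ge\nu u_{\ell+1}\ge0$ give

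$$\psi_{\ell+1}(1)=-R^2(r_{\ell+1}^2+w_{\ell+1}u_{\ell+1})\le-\|p_{\ell+1}\|^2.$$

Finally, $\|p_\ell\|\ge0.99R>\tau$ for all $\ell$. The sequences $\{x_\ell\}$ and $\{\lambda_\ell\}$ converge by Lemma 3, and $P$ is nonzero at their limit. □

Condition (19) is easy to verify in the two most common cases:

$$Z_\ell\equiv0\quad\text{if $\varphi$ is the indicator of $[0,\infty)$, or if $\varphi(t)=2\max\{-t,0\}$ and $R\le\sigma$.}\tag{21}$$

In the second case, this holds because $0<\pi_\ell<2$.

### 5.2 Separable Regularizers

For general $\varphi$, we obtain (19) by steering the limit of the run to a point where $\partial\varphi^*$ is differentiable. This leads to a complete classification.

**Theorem 2** *Let $n\ge2$ and let $\phi$ be given by (10). The DY solver terminates for all problem data and algorithmic parameters if and only if $\varphi$ is affine on $\mathbb R$ or is affine on no half-line.*

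*If $\varphi$ satisfies neither condition, then for every $\varepsilon\in(0,10^{-3}]$ there are $g$, $x_0$, $\Delta$ and a diagonal positive definite $B$ with condition number $40/\varepsilon^2$ for which the following holds. The minimizer of $m$ lies inside the trust region. For all sufficiently small $\tau$ and $t_{\min}$, all sufficiently large $t_{\max}$, and all $\lambda_0$ and $\eta$, the iterates converge to a nonstationary point $x_\infty$ with*

$$m(x_0)-m(x_\infty)\le10\varepsilon\,\big(m(x_0)-\min m\big).\tag{22}$$

*Proof* If $\varphi$ is affine on $\mathbb R$, then $p_\ell=-\nabla m(x_\ell)$. In an infinite run, exact line search gives $\langle p_{\ell+1},s_\ell\rangle=0$ and $\langle p_\ell,s_\ell\rangle=\|p_\ell\|^2$. Then DY and FR coincide, which contradicts case 1 of Theorem 1.

If $\varphi$ is affine on no half-line, then neither is $\phi$, because a sum of convex functions is affine only if each summand is. Closed convex functions of one variable are continuous on their domains, so case 4 applies.

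In the remaining case, we may assume (11). First let $n=2$ and $\omega=0$. We will choose $L$ and $R$ so that (19) holds. By (11) and convexity, $\operatorname{dom}\varphi^*$ contains an interval $(-v_0,0]$ with $v_0>0$. By Lebesgue's theorem on monotone functions, $\partial\varphi^*$ is single valued and differentiable at some $v_*\in(-v_0/2,0)$. Let $z_*$ be its value there. Since $\partial\varphi^*$ is bounded on compact subsets of $(-v_0,0)$, there is $M$ such that

$$|z-z_*|\le M|v-v_*|\qquad\text{whenever }v\in\partial\varphi(z)\text{ and }|v-v_*|\le|v_*|/2.\tag{23}$$

For $R\in[\sigma|v_*|/2,\,2\sigma|v_*|]$ and $\ell\ge1$, consider the recursion (14) and set

$$\varrho_\ell(R):=-\pi_\ell-z_*/\lambda_\ell-v_*.$$

By Lemma 3, the following hold for all sufficiently large $L$, uniformly in $\ell$ and $R$:

- $\varrho_\ell\ge|v_*|/4$ at the left endpoint of the interval;
- $\varrho_\ell\le-|v_*|/4$ at the right endpoint;
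- $|\varrho_{\ell+1}-\varrho_\ell|\le11|v_*|/N_\ell$.

Each $\varrho_\ell$ is continuous in $R$, and $N_{\ell+1}\ge200N_\ell$. Hence $\varrho_\ell$ converges uniformly to a continuous function that changes sign. Choose $R$ at which this limit vanishes. Then $|\varrho_\ell|\le12|v_*|/N_\ell\le|v_*|/2$.

By (15), $v_\ell:=-\pi_\ell-z_\ell/\lambda_\ell$ belongs to $\partial\varphi(z_\ell)$, and

$$(v_\ell-v_*)+(z_\ell-z_*)/\lambda_\ell=\varrho_\ell.$$

Monotonicity shows that the two terms on the left cannot have opposite signs, so $|v_\ell-v_*|\le|\varrho_\ell|$. Now (23) gives $|z_\ell-z_*|\le12M|v_*|/N_\ell$. Since $Z_\ell=-z_\ell/(RL\sigma\varepsilon)$ and $R\ge\sigma|v_*|/2$, condition (19) holds once $L$ exceeds a threshold that depends only on $\varepsilon$, $M$, $v_*$ and $z_*$.

Lemma 4 now applies with $\Delta=2RL$. The minimizer $RL(1,\sigma\varepsilon\nu)$ lies inside the trust region, and $m(0)-\min m\ge R^2L/2$. On the other hand, (16) and $y_\ell\le1.03$ give

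$$m(0)-m(x_\infty)\le R\langle b,x_\infty\rangle\le5\varepsilon R^2L.$$

This proves (22).

For $n>2$, take $A=\operatorname{diag}(1,\dots,1,(\varepsilon\nu)^{-1})$ and $b=((n-1)^{-1/2},\dots,(n-1)^{-1/2},\sigma)$. The first $n-1$ components remain equal and nonnegative, so the run is an isometric copy of the one above. □

For the $\ell^1$ norm and for nonnegativity constraints, the failure does not depend on finely tuned data.

**Proposition 2** *Let $n\ge2$, let $\phi$ be the $\ell^1$ norm or the indicator of the nonnegative orthant, and let $x_0=0$. Fix $\Delta$ and the algorithmic parameters as in Lemma 4, with $L=1$ and $R=\sigma$. Then the DY solver converges to a nonstationary point for a nonempty open set of pairs $(B,g)$ with $B$ symmetric positive definite.*

*Proof* By (21), Lemma 4 and the embedding above provide a reference run with $\omega=0$. Its limits $x_\infty$ and $\hat s_\infty=\lim s_\ell/\|s_\ell\|$ lie in the open positive orthant, and $\lambda_\infty\in(t_{\min},t_{\max})$. At each iterate and at the limit, no component of the argument of the proximity operator is at a breakpoint. Thus $P$ is smooth there, jointly in $(x,\lambda,B,g)$.

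Let $\delta>0$ be small, and consider data within $\delta$ of the reference data. Call an index $\ell\ge1$ *trapped* if $\beta_\ell>0$ and $(x_\ell,\hat s_\ell,1/\|s_\ell\|)$ is within $\delta$ of $(x_\infty,\hat s_\infty,0)$. Let $\mathcal R(s):=\|s\|^2/\langle Bs,s\rangle$. At a trapped index, $\lambda_\ell=\mathcal R(s_\ell-p_\ell)$ and $\lambda_{\ell+1}=\mathcal R(s_\ell)$. The previous line search gives $\langle\nabla m(x_\ell),s_\ell\rangle=\langle\nabla m(x_\ell),p_\ell\rangle$. Therefore

$$\|s_\ell\|(x_{\ell+1}-x_\ell)=-\frac{\langle\nabla m(x_\ell),p_\ell\rangle}{\langle B\hat s_\ell,\hat s_\ell\rangle}\hat s_\ell,\qquad\|s_\ell\|(\lambda_{\ell+1}-\lambda_\ell)=\langle\nabla\mathcal R(\hat s_\ell),p_\ell\rangle+O(\delta).$$

Both quantities are within $O(\delta)$ of values that depend only on the reference limit. Expanding $P$ to first order, we obtain a constant $E$ such that

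$$\langle p_\ell-p_{\ell+1},s_\ell\rangle=E+O(\delta)$$

at every trapped index. Applying this to the reference run and using (20) shows that $E\in[0.4,4.5]\,R^2\varepsilon$.

Fix $\delta$ so small that, at every trapped index, $\beta_{\ell+1}^{\rm DY}\ge3$, $\|s_{\ell+1}\|\ge2\|s_\ell\|$, $\|p_{\ell+1}\|\ge0.9R$, and $x_{\ell+1}$ and $s_{\ell+1}$ are positive. There is then no restart, since Proposition 1a and convexity give

$$\psi_{\ell+1}(1)=\langle\nabla m(x_{\ell+1}),p_{\ell+1}\rangle\le-\|p_{\ell+1}\|^2.$$

By (8) and the formula for $x_{\ell+1}-x_\ell$, the pair $(x_\ell,\hat s_\ell)$ moves by $O(1/\|s_\ell\|)$ in this iteration. These bounds sum geometrically. Hence a run that comes sufficiently close to $(x_\infty,\hat s_\infty,0)$ with $\beta_\ell>0$ remains trapped forever, and it converges to a nonstationary point.

Any fixed number of initial iterations depends continuously on the data near the reference run, because the DY denominators are positive and the restart tests are passed strictly. All nearby runs therefore come sufficiently close. □

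*Remark 1 (Conditioning and the Nuclear Norm)* We have not optimized the condition number. As an illustration outside the range of Lemma 3, take nonnegativity constraints, $B=\operatorname{diag}(1,1000)$, $g=-(1,0.1)$ and $x_0=0$. The first three iterations give $\beta_\ell\approx7.47,\,3.30,\,2.91$ and $[x_\ell]_1\approx0.092,\,0.122,\,0.131$, whereas the minimizer has first component $1$.

The $\ell^1$ counterexample also carries over to the nuclear norm. On diagonal matrices, this norm and its proximity operator reduce to their $\ell^1$ counterparts. If $B$ preserves the diagonal matrices, the run stays among them.

### 5.3 Loss of Superlinear Convergence

The outer method restarts the solver at every iteration, so one might expect jamming to be transient. Our last result shows that it can persist. Let $A$ be given by (12) with $\omega=1$, let $\bar x=(1,0)$ and $\mathbf 1=(1,1)$, and set

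$$f(x)=\tfrac12\langle A(x-\bar x),x-\bar x\rangle-\langle\mathbf 1,x\rangle,\qquad\phi(x)=\|x\|_1.\tag{24}$$

This problem is strongly convex. Its minimizer is $\bar x$, where strict complementarity fails. We use the spectral value $\lambda_0=\|g\|^2/\langle Bg,g\rangle$ from [4, Sect. 5.1].

**Theorem 3** *Apply the outer method to (24) with $\Delta_0\ge1$, $t_{\min}\le\varepsilon\nu$ and $t_{\max}\ge2\varepsilon$. Let each trial iterate be produced by an arbitrary finite, positive number of iterations of the DY solver. If $x^0=(1-R_0,0)$ with $R_0>0$ sufficiently small, then $x^k\to\bar x$ and*

$$\|x^{k+1}-\bar x\|\ge(1-6\varepsilon)\|x^k-\bar x\|>0\qquad\forall\,k.$$

*Proof* The model is exact, so every step is accepted and $\Delta_k\ge1$. Define

$$x(R,y):=(1-R,\,R\sigma\varepsilon y),\qquad\mathcal C:=\{x(R,y)\mid0<R\le R_0,\ y\in\{0\}\cup[0.99,1.04]\}.$$

As $R_0\to0$, $\nabla f$ tends to $-\mathbf 1$ uniformly on $\mathcal C$. We may therefore choose $R_0\le\sigma/2$ so that, at every point of $\mathcal C$, $\lambda_0=c\,\varepsilon\nu$ for some $c\in[1.9,2.1]$. Having fixed $\lambda_0$, we move the linear term of $f$ into $\phi$. Then $\varphi(t)=2\max\{-t,0\}$ and $\nabla q(x)=A(x-\bar x)$.

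We claim that, if the solver starts at $x(R,y)\in\mathcal C$, then every later inner iterate is a point $x(R',y')\in\mathcal C$ with

$$1-5\varepsilon\le R'/R\le1-\varepsilon\nu.\tag{25}$$

Since $R\le\|x(R,y)-\bar x\|\le(1+\varepsilon)R$ on $\mathcal C$, the theorem follows from this claim.

**Case $y=0$:** Here $\nabla q=-Rb$. The subproblem is (12) with $L=1$, with $q$ and the starting point shifted by $(1-R,0)$. The shift keeps the first component positive, so the proof of Lemma 4 is unchanged, and (21) applies. The iterates are $x(R(1-\xi_\ell),\,y_\ell/(1-\xi_\ell))$. For $\ell\ge1$, Lemma 3 gives $0.9\varepsilon\le\xi_\ell\le4.1\varepsilon$ and $y_\ell/(1-\xi_\ell)\in[0.99,1.04]$, which proves the claim.

**Case $y\in[0.99,1.04]$:** Let $r:=1-\nu\varepsilon y$ and $h:=y/c\in[0.47,0.55]$. At the starting point, $\nabla q=R(-r,(y-\nu)/\sigma)$. The second component of the argument of the proximity operator is $R\sigma\varepsilon(y-c(y-\nu))$, which lies in $(-2\lambda_0,0)$. Hence

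$$p_0=R(r,-h/\sigma),\qquad x_0+\lambda_0p_0=x(R_1,0),\qquad R_1:=R(1-c\,\varepsilon\nu r).$$

The left derivative of $Q_0$ at $\lambda_0$ is $-RR_1(r-h)<0$. The right derivative exceeds it by $2Rh/\sigma$ and is positive. Thus $x_1=x(R_1,0)$, and $p_1=R_1b$ for every $\lambda_1$. Moreover,

$$\frac{\langle p_0-p_1,p_0\rangle}{R^2}=\frac{h^2}\nu+r^2-\frac{R_1}{R}(r-h)\in\Big[\frac{h^2}\nu,\ \frac{h^2}\nu+1\Big].$$

It follows that $0<\beta_1^{\rm DY}\le5\nu$. The direction proposed in line 5 therefore satisfies

$$0<[s_1]_1\le2R_1,\qquad[s_1]_2\le R_1\sigma\Big(1-\frac{0.99h}{h^2+\nu}\Big)\le-\frac{R_1\sigma}2.$$

Hence

$$\psi_1(1)=-\langle p_1,s_1\rangle+2|[s_1]_2|\ge-2R_1^2+R_1\sigma\ge0,$$

and the solver restarts at $x(R_1,0)$. From there it follows the run of the first case with $R_1$ in place of $R$. Since $(1-2.1\varepsilon\nu)(1-4.1\varepsilon)\ge1-5\varepsilon$, this proves (25). □

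Problem (24) has a constant positive definite Hessian, which the model uses exactly. Theorem 3 places no restriction on the inner iteration limits and allows tolerances that tend to zero arbitrarily fast. The superlinear convergence asserted in [4, Prop. 5] therefore fails for the DY parameter. Corollary 1 gives conditions under which it holds, for instance once that parameter is capped. The fraction of Cauchy decrease property, and with it the global convergence theory of [3,4], is unaffected.

## 6 Conclusion

With exact line search, the Dai–Yuan and Fletcher–Reeves methods coincide on smooth problems, but their proximal versions behave differently. In finite dimensions and under Assumption 2, the Fletcher–Reeves version terminates for every closed convex regularizer. For regularizers of the form (10), the Dai–Yuan version with exact line search can jam precisely when $\varphi$ is affine on a half-line but not on $\mathbb R$. Capping the parameter by the Fletcher–Reeves value removes this failure.

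Our termination results give no useful iteration bound. We also leave open the uncapped Hestenes–Stiefel parameter, the Fletcher–Reeves parameter for general $\phi$ in infinite dimensions, and the classification of nonseparable regularizers.

## References

1. Al-Baali, M.: Descent property and global convergence of the Fletcher–Reeves method with inexact line search. IMA Journal of Numerical Analysis **5**, 121–124 (1985)
2. Aravkin, A.Y., Baraldi, R., Orban, D.: A proximal quasi-Newton trust-region method for nonsmooth regularized optimization. arXiv:2103.15993 (2021)
3. Baraldi, R.J., Kouri, D.P.: A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations. Mathematical Programming **201** (2023)
4. Baraldi, R.J., Kouri, D.P.: Efficient proximal subproblem solvers for a nonsmooth trust-region method. Manuscript, Sandia National Laboratories
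5. Dai, Y.H., Yuan, Y.: A nonlinear conjugate gradient method with a strong global convergence property. SIAM Journal on Optimization **10**, 177–182 (1999)
6. Dao, M.N., Phan, H.M., Roberts, L.: Projected proximal gradient trust-region algorithm for nonsmooth optimization. arXiv:2501.04889 (2025)
7. Fletcher, R., Reeves, C.M.: Function minimization by conjugate gradients. The Computer Journal **7**, 149–154 (1964)
8. Gilbert, J.C., Nocedal, J.: Global convergence properties of conjugate gradient methods for optimization. SIAM Journal on Optimization **2**, 21–42 (1992)
9. Hamana, S., Narushima, Y.: Proximal nonlinear conjugate gradient methods for composite optimization. arXiv:2604.11150 (2026)
10. Lee, J.D., Sun, Y., Saunders, M.A.: Proximal Newton-type methods for minimizing composite functions. SIAM Journal on Optimization **24**, 1420–1443 (2014)
11. Lucambio Pérez, L.R., Prudente, L.F.: On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617 (2026)
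12. Polak, E., Ribière, G.: Note sur la convergence de méthodes de directions conjuguées. Revue Française d'Informatique et de Recherche Opérationnelle **3**(16), 35–43 (1969)
13. Powell, M.J.D.: Restart procedures for the conjugate gradient method. Mathematical Programming **12**, 241–254 (1977)
14. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
15. Steihaug, T.: The conjugate gradient method and trust regions in large scale optimization. SIAM Journal on Numerical Analysis **20**, 626–637 (1983)
16. Toint, P.L.: Towards an efficient sparsity exploiting Newton method for minimization. In: Sparse Matrices and Their Uses, pp. 57–88. Academic Press (1981)
17. Touati-Ahmed, D., Storey, C.: Efficient hybrid conjugate gradient techniques. Journal of Optimization Theory and Applications **64**, 379–397 (1990)
18. Zoutendijk, G.: Nonlinear programming, computational methods. In: Abadie, J. (ed.) Integer and Nonlinear Programming, pp. 37–86. North-Holland (1970)
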